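# Worst-Case Error Bound Constants for Generalized Nash Equilibrium Problems: One Versus Two Positive Multipliers per Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Dreves, Facchinei, Fischer, and Herrich needs only one positive multiplier for each active shared constraint. We determine what this relaxation of strict complementarity costs. Consider $N$ players and $p$ shared constraints, all active. Let $\kappa$ measure the conditioning of the constraint gradients and of the Jacobian of the stationarity equations, which is assumed positive definite. For each constraint we select $r$ players in the best possible way and require their multipliers to be at least one. For fixed $N$ and fixed $\kappa\ge(24N)^4$, the worst-case error bound constant grows like $\kappa^{\Theta(p)}$ if $r=1$ and like $p^{\Theta(\log\kappa/\log r)}$ if $2\le r<N$. It is bounded if $r=N$. The lower bounds hold for strongly convex quadratic potential games. The polynomial upper bound follows from a new column selection theorem, which is an existence result.

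**Keywords.** Generalized Nash Equilibrium Problem, local error bound, strict complementarity, lower bound, column selection, stable polynomial

## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP) with shared constraints, in which each of $N\ge2$ players solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad G(x^\nu,x^{-\nu})\le0. \tag{1}$$

The functions $\theta_\nu:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. Player $\nu$ has multipliers $\lambda^\nu\in\mathbb R^p$ and slack variables $w^\nu\in\mathbb R^p$. With

$$F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)+J_{x^\nu}G(x)^\top\lambda^\nu\big)_{\nu=1}^N$$

and the componentwise product $\circ$, the Karush-Kuhn-Tucker (KKT) conditions read

$$H(z):=\begin{pmatrix}F(x,\lambda)\\ (G(x)+w^\nu)_{\nu=1}^N\\ w\circ\lambda\end{pmatrix}=0,\qquad z=(x,\lambda,w)\in\Omega:=\mathbb R^n\times\mathbb R^{Np}_+\times\mathbb R^{Np}_+. \tag{2}$$

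Let $S_\Omega$ be the solution set of (2). The *error bound constant* $\operatorname{mod}(z^*)$ of $z^*\in S_\Omega$ is the infimum of all $\ell$ such that

$$\operatorname{dist}[z,S_\Omega]\le\ell\|H(z)\|\qquad\text{for all }z\in\Omega\text{ in some neighborhood of }z^*.$$

This number converts a residual into an accuracy. It also enters the local convergence estimates for LP-Newton and Levenberg-Marquardt methods.

The error bounds for nonlinear games in [8] use strict complementarity, so that all $N$ multipliers of an active shared constraint are positive. Dreves, Facchinei, Fischer, and Herrich [7] showed that one positive multiplier per constraint suffices, provided that an associated square matrix is nonsingular. Solutions with so few positive multipliers arise, for instance, from Lemke's method [17]. Izmailov and Solodov [12] weakened the nonsingularity condition to rank conditions; see [6, 9] for further results and for algorithms.

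These works give conditions for an error bound to hold. We ask how large its constant must be when the data are well conditioned and only $r$ multipliers per constraint are required to stay away from zero. To our knowledge, this has not been determined for any $r<N$. A bad choice of the $r$ players can make the constant arbitrarily large (Example 1), so we allow the best choice. Under the conditioning hypothesis stated in Assumption 1, we obtain two results.

- **Lower bounds.** For $r<N$ and $\kappa>(24r)^2$ there are quadratic potential games in which every choice is bad. The constant is at least $N^{-1/2}(\sqrt\kappa/24)^{p-1}$ for $r=1$, and at least $N^{-1/2}(\sqrt\kappa/(24r))^{\lfloor\log_rp\rfloor-1}$ for $r\ge2$.
- **Upper bounds.** For $r\ge2$ there is always a choice for which the constant is polynomial in $p$, if $N$ and $\kappa$ are fixed and the chosen multipliers are at least one. For $\kappa\ge(24N)^4$ the degree is optimal up to an absolute factor.

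The hypothesis of [7] holds at the solutions used for the lower bounds. Hence the error bound of [7] has no version with a constant polynomial in $p$, $N$, and $\kappa$, even for the best choice of players. The lower bounds also apply to the natural residual used in [12]. A second positive multiplier, suitably placed, removes the exponential growth. For large $\kappa$, only strict complementarity gives a worst-case constant that is independent of $p$.

The upper bound reduces to selecting a well-conditioned set of columns from a matrix, with at most $r$ columns from each of $p$ classes. Without the restriction on classes, maximal volume submatrices give polynomial bounds [10]. With it, Rado's theorem [16] settles the question of rank. Determinants are treated in [14] with a loss that is exponential in the dimension, and smallest eigenvalues are treated in [3] in constant dimension. Our proof combines a reweighting in the spirit of [4] with the stable polynomial method of Marcus, Spielman, and Srivastava [13]. The two additional ingredients are a polynomial bound on the weights and a rounding step that does not require the vectors to be small.

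Section 2 relates the error bound constant to a reduced matrix. Section 3 contains the lower bounds and Section 4 the upper bounds.

All vector norms are Euclidean and all matrix norms are spectral. We write $e_j$ for the unit vectors and $\preceq$ for the semidefinite order.

## 2 The error bound constant of the KKT system

For a solution $z^*=(x^*,\lambda^*,w^*)$ of (2), let

$$A=(A_1,\dots,A_N):=JG(x^*),\qquad M:=J_xF(x^*,\lambda^*),\qquad E:=\operatorname{blockdiag}(A_1^\top,\dots,A_N^\top).$$

The following assumption is a quantitative form of linear independence and strong monotonicity.

**Assumption 1.** It holds that $G(x^*)=0$, $AA^\top\succeq I$, $M+M^\top\succeq2I$, and $\|A\|\|M\|\le\kappa$.

In particular, $\|M^{-1}\|\le1$ and $\|A\|,\|M\|\in[1,\kappa]$. The matrix $D:=AM^{-1}A^\top$ is nonsingular, since its symmetric part is positive definite. We put

$$W:=D^{-1}AM^{-1},\qquad V:=WE\in\mathbb R^{p\times Np},$$

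and call $V$ the *reduced matrix*. Its column belonging to $\lambda_j^\nu$ is denoted by $v_{j\nu}$.

An *$r$-assignment* $\alpha$ attaches to every constraint $j$ a set $\alpha(j)$ of at least one and at most $r$ players. The matrices $V_\alpha$ and $E_\alpha$ consist of the columns $(j,\nu)$ with $\nu\in\alpha(j)$. A solution has *support* $\alpha$ if exactly these multipliers are positive.

In this notation, [7] assumes that the multipliers of some 1-assignment $\alpha$ are positive and that

$$\begin{pmatrix}M&E_\alpha\\ A&0\end{pmatrix} \tag{3}$$

is nonsingular. By taking a Schur complement, the latter means that $V_\alpha$ is nonsingular.

**Lemma 1.** *Under Assumption 1,*

$$\sum_{\nu=1}^Nv_{j\nu}=e_j\ \text{ for all }j,\qquad\|W\|\le\kappa,\qquad\|V\|\le\kappa,\qquad\|D^{-1}\|\le\kappa^2 .$$

*Proof.* The columns of $E$ belonging to constraint $j$ add up to $A^\top e_j$, and $WA^\top=I$. This proves the first assertion.

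Given $f\in\mathbb R^n$, let $d:=M^{-1}(f-A^\top Wf)$. Then $Ad=0$, so that

$$\|d\|^2\le d^\top Md=d^\top f. \tag{4}$$

Hence $\|d\|\le\|f\|$, and the projector $I-A^\top W$, which maps $f$ to $Md$, has norm at most $\|M\|$. A projector other than $0$ and $I$ has the same norm as its complement. Therefore $\|W\|\le\|A^\top W\|\le\|M\|$, which is also true if $A^\top W=I$.

The remaining estimates follow from $\|E\|\le\|A\|$ and from $D^{-1}A=WM$, because $A$ has a right inverse of norm at most one. □

The next lemma adds an explicit constant to the full row rank criterion, cf. [8, 12].

**Lemma 2.** *Let Assumption 1 hold. Let $\alpha$ be an assignment with $\lambda_j^{*,\nu}\ge1$ for all $j$ and $\nu\in\alpha(j)$. If $V_\alpha V_\alpha^\top\succeq\sigma^2I$ with $\sigma>0$, then*

$$\operatorname{mod}(z^*)\le40\kappa^3/\sigma+4\sqrt N .$$

*Proof.* Put $R(x,\lambda):=(F(x,\lambda),G(x))$, and let $z\in\Omega$ be close to $z^*$. For $\nu\in\alpha(j)$ we have $\lambda^\nu_j\ge1/2$ and thus

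$$|G_j(x)|\le|G_j(x)+w_j^\nu|+2w_j^\nu\lambda_j^\nu .$$

It follows that

$$\|G(x)\|\le3\|H(z)\|,\qquad\|R(x,\lambda)\|\le4\|H(z)\|,\qquad\|w\|\le4\sqrt N\|H(z)\|. \tag{5}$$

The linear system $Md+E\mu=f$, $Ad=h$ is equivalent to

$$V\mu=Wf-D^{-1}h,\qquad d=M^{-1}(f-E\mu).$$

By Lemma 1, the least norm $\mu$ that vanishes outside $\alpha$ and solves the first equation satisfies $\|\mu\|\le2\kappa^2\|(f,h)\|/\sigma$. Since $\sigma\le\kappa$, the matrix $J:=JR(x^*,\lambda^*)$ therefore has a right inverse $J^+$ with $\|J^+\|\le\Gamma:=5\kappa^3/\sigma$, whose rows for the multipliers outside $\alpha$ are zero.

On a small ball around $(x^*,\lambda^*)$ we have $\|JR-J\|\le1/(2\Gamma)$. There, each step $u\mapsto u-J^+R(u)$ at least halves $\|R(u)\|$. If $z$ is close enough to $z^*$, the iteration started at $(x,\lambda)$ stays in this ball and converges to a zero $(x',\lambda')$ of $R$ within distance $2\Gamma\|R(x,\lambda)\|$.

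The multipliers in $\alpha$ remain positive and the others do not change. Hence $(x',\lambda',0)\in S_\Omega$, and (5) gives the assertion. □

For lower bounds we use a duality argument of the kind known from Hoffman constants [15].

**Lemma 3.** *Let $F$ and $G$ be affine, and let $z^*$ satisfy Assumption 1. Suppose that the support of $z^*$ is an assignment $\alpha$ and that $V_\alpha$ has rank $p$. If $y\ne0$ satisfies $v_{j\nu}^\top y\ge0$ for all $j$ and $\nu\notin\alpha(j)$, then*

$$\operatorname{mod}(z^*)\ge\frac{\|y\|}{\sqrt N\,\|D\|\,\|V_\alpha^\top y\|}.$$

*Proof.* Choose $\mu$ vanishing outside $\alpha$ with $V\mu=y$. For small $t>0$, the point

$$z(t):=(x^*-tM^{-1}E\mu,\ \lambda^*+t\mu,\ 0)$$

belongs to $\Omega$. At this point $F=0$ and $G=-tDy$, so that $\|H(z(t))\|\le t\sqrt N\|D\|\|y\|$.

Let $z'=(x',\lambda',w')$ be a solution nearest to $z(t)$. It tends to $z^*$ as $t\to0$. For small $t$, its multipliers in $\alpha$ are therefore positive and $G(x')=0$. Thus $\mu':=\lambda'-\lambda^*$ satisfies $V\mu'=0$, and it is nonnegative outside $\alpha$. By the hypothesis on $y$, this gives $y^\top V_\alpha\mu'_\alpha\le0$. Consequently,

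$$t\|y\|^2\le y^\top V_\alpha(t\mu_\alpha-\mu'_\alpha)\le\|V_\alpha^\top y\|\,\|z(t)-z'\| .$$

Comparing the two estimates proves the lemma. □

**Example 1.** Consider two scalar players with $M=I$ and one affine constraint with $A=(\sqrt\delta,\sqrt{1-\delta})$, where $0<\delta\le1/2$. Then $\kappa=1$, $D=1$, and $V=(\delta,1-\delta)$.

If only the first player has a positive multiplier, the hypothesis of [7] holds, but Lemma 3 gives $\operatorname{mod}(z^*)\ge1/(\sqrt2\,\delta)$. If the multiplier of the second player is at least one, Lemma 2 gives a bound that does not depend on $\delta$. □

Thus an estimate in terms of $p$, $N$, and $\kappa$ can hold only for a suitable assignment. Let $\ell(A,M,\alpha)$ be the supremum of $\operatorname{mod}(z^*)$ over all games (1) and all solutions that have the matrices $A$, $M$ and satisfy $\lambda_j^{*,\nu}\ge1$ for $\nu\in\alpha(j)$. We study

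$$\ell_r(p,N,\kappa):=\sup_{A,M}\ \min_{\alpha\text{ an }r\text{-assignment}}\ \ell(A,M,\alpha),$$

where $(A,M)$ ranges over the pairs arising at solutions that satisfy Assumption 1. The number of variables is not restricted.

## 3 A lower bound for all assignments

In this section the players minimize the same strongly convex quadratic function and share $p$ resources:

$$\min_{x^\nu\in\mathbb R^p}\ \tfrac12x^\top Mx+q^\top x\quad\text{s.t.}\quad\frac1{\sqrt N}(x^1+\dots+x^N)\le b. \tag{6}$$

Here $A=N^{-1/2}(I,\dots,I)$ has orthonormal rows, and $E=N^{-1/2}I$. We first show that any reduced matrix can be realized in this way.

**Lemma 4.** *Let $V\in\mathbb R^{p\times Np}$ satisfy $\sum_\nu v_{j\nu}=e_j$ for all $j$, and let $\eta\ge\sqrt N\|V\|$. Then there is a symmetric matrix $M$ with $I\preceq M\preceq4\eta^2I$ such that (6) has the reduced matrix $V$ and $\|D\|\le1$.*

*Proof.* Put $U:=\sqrt NV$, $C:=U-A$, and $\Pi:=I-A^\top A$. Then $UA^\top=I$, $CA^\top=0$, and $UU^\top=I+CC^\top$. In particular, $1+\|C\|^2\le\eta^2$.

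For every $x$ we have

$$x=A^\top Ux+(\Pi x-A^\top C\Pi x),$$

and the two terms in parentheses are orthogonal. Hence $\|x\|\le\|Ux\|+\eta\|\Pi x\|$, and we obtain

$$\tfrac12I\preceq U^\top U+\eta^2\Pi\preceq2\eta^2I .$$

The matrix $M:=2\eta^2(U^\top U+\eta^2\Pi)^{-1}$ therefore has the required bounds. Moreover, $AM^{-1}=U/(2\eta^2)$. This gives $D=I/(2\eta^2)$, $W=U$, and $WE=V$. □

Let $h_r(p)$ be the depth of the largest full $r$-ary tree with at most $p$ nodes, where all leaves lie on the same level. Then $h_1(p)=p-1$, and $h_r(p)\ge\lfloor\log_rp\rfloor-1$ for $r\ge2$.

**Theorem 1.** *Let $1\le r<N$, $p\ge1$, and $\kappa\ge(24r)^2$. There is a symmetric matrix $M$ with $I\preceq M\preceq\kappa I$ such that the following assertions hold for (6), for all $q$ and $b$.*

*(a) The matrix (3) is nonsingular for every 1-assignment.*

*(b) Every solution $z^*$ whose support is an $r$-assignment satisfies*

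$$\operatorname{mod}(z^*)\ge\frac1{\sqrt N}\left(\frac{\sqrt\kappa}{24r}\right)^{h_r(p)}. \tag{7}$$

*In particular, the right-hand side of (7) is a lower bound for $\ell_r(p,N,\kappa)$.*

*Proof.* We first construct the game and then produce a vector $y$ for Lemma 3.

a) Put $h:=h_r(p)$ and $\gamma:=\sqrt\kappa/(12r)\ge2$. Identify some of the constraints with the nodes of a full $r$-ary tree of depth $h$. For an inner node $j$ with children $j_1,\dots,j_r$, define

$$f_{j0}:=2e_j-\gamma\sum_{i=1}^re_{j_i},\qquad f_{ji}:=\gamma e_{j_i}-\frac1re_j\quad(i=1,\dots,r).$$

If $j$ is a leaf or does not belong to the tree, let $f_{ji}:=e_j/(r+1)$ for $i=0,\dots,r$. In all cases $\sum_if_{ji}=e_j$.

Divide the players into groups $0,\dots,r$ of sizes $N_i\ge N/(2(r+1))$. For a player $\nu$ in group $i$, set $v_{j\nu}:=f_{ji}/N_i$. Then $\sum_\nu v_{j\nu}=e_j$.

The linear map $y\mapsto(f_{ji}^\top y)_{j,i}$ is a sum of two maps. The terms without $\gamma$ form a map of norm at most $\sqrt5$. The terms with $\gamma$ form a map of norm at most $\gamma\sqrt{r+1}$, because different nodes have disjoint sets of children. Since $\|V^\top y\|^2=\sum_{j,i}(f_{ji}^\top y)^2/N_i$, we get

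$$\sqrt N\|V\|\le\sqrt{2(r+1)}\,\big(\sqrt5+\gamma\sqrt{r+1}\big)\le6r\gamma=\sqrt\kappa/2 .$$

Lemma 4 with $\eta=\sqrt\kappa/2$ now provides $M$.

The $j$-th entry of $v_{j\nu}$ is nonzero, and all its other nonzero entries belong to children of $j$. If parents are numbered before their children, $V_\alpha$ is therefore triangular and nonsingular for every 1-assignment. This proves assertion (a). It also shows that $V_\alpha$ has rank $p$ for every assignment.

b) Let the $r$-assignment $\alpha$ be the support of $z^*$. All constraints are active, so Assumption 1 holds. Since there are $r+1$ groups, for every $j$ some group $\iota(j)$ is disjoint from $\alpha(j)$.

Define $y\ge0$ as follows. It is zero outside the tree and equals one at the root. For an inner node $j$, let

$$y_{j_i}:=\frac1\gamma\Big(\frac1r+\delta_{i,\iota(j)}\Big)y_j\qquad(i=1,\dots,r),$$

with the Kronecker symbol $\delta$. Then

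$$f_{ji}^\top y=\delta_{i,\iota(j)}\,y_j$$

holds for $i\ge1$. It also holds for $i=0$, because $\sum_if_{ji}=e_j$.

Hence $V^\top y\ge0$, and $v_{j\nu}^\top y=0$ whenever $j$ is an inner node and $\nu\in\alpha(j)$. For a leaf $j$, the nonnegative numbers $v_{j\nu}^\top y$ add up to $y_j$. Finally, the values of $y$ at the children of $j$ add up to at most $2y_j/\gamma$. We conclude that

$$\|V_\alpha^\top y\|\le\sum_{j\text{ a leaf}}y_j\le(2/\gamma)^h .$$

As $\|y\|\ge1$ and $\|D\|\le1$, Lemma 3 yields (7).

For the last assertion, let $\alpha$ be any $r$-assignment and let $\lambda^*$ be its indicator vector. With $b=0$ and $q=-E\lambda^*$, the point $(0,\lambda^*,0)$ is a solution with support $\alpha$. □

The large constant is not caused by the product $w\circ\lambda$ in (2). At the points $z(t)$ in the proof of Lemma 3, the natural residual

$$\big(F(x,\lambda),\ (\min\{\lambda^\nu,-G(x)\})_{\nu=1}^N\big)$$

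has norm at most $\|H(z(t))\|$, and the distance was estimated through the multipliers alone. Thus (7) also holds for the error bound constant of this residual.

## 4 A polynomial upper bound for two or more multipliers

In the preceding construction, defeating every choice of $r$ players took $r$ children per node. For $r\ge2$ this limits the depth to $\log_rp$. We now show that every reduced matrix obeys a corresponding restriction.

Throughout Subsections 4.1 and 4.2, let $r\ge2$, and let $Q_1,\dots,Q_p$ be symmetric $p\times p$ matrices with

$$Q_j\succeq e_je_j^\top,\qquad\sum_{j=1}^pQ_j\preceq K^2I \tag{8}$$

for some $K\ge1$. We use the constants

$$\tau:=\frac{13r}{20}>1,\qquad\beta:=\min\left\{\frac12,\ \frac{\log(3r/5)}{\log(4K^2)}\right\}. \tag{9}$$

### 4.1 A reweighting with polynomially bounded weights

For $\omega\in(0,1]^p$, put $Q(\omega):=\sum_j\omega_jQ_j$. Decreasing weights until all leverage scores lie below a threshold is an idea from [4]. We need to know, in addition, that the weights do not become too small.

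**Lemma 5.** *There is $\omega\in(0,1]^p$ such that*

$$\omega_j\operatorname{tr}\big(Q(\omega)^{-1}Q_j\big)\le\tau\ \text{ for all }j,\qquad\operatorname{tr}Q(\omega)^{-1}\le(13p)^{1/\beta}.$$

*Proof.* By (8) we have $Q(\omega)\succeq\operatorname{diag}(\omega)$. Hence

$$\log\det Q(\omega)-\tau\sum_j\log\omega_j\ \ge\ (\tau-1)\sum_j\log(1/\omega_j),$$

and the left-hand side attains its minimum on $(0,1]^p$. Let $\omega$ be a minimizer and $Q:=Q(\omega)$. The optimality conditions give the first assertion, with equality whenever $\omega_j<1$.

For $0<u<1$, consider

$$Y_u:=Q^{-1/2}\Big(\sum_{j:\ \omega_j\le u}\omega_jQ_j\Big)Q^{-1/2}.$$

We have both $Y_u\preceq I$ and $Y_u\preceq uK^2Q^{-1}\preceq uK^2\operatorname{diag}(\omega)^{-1}$. The monotonicity of ordered eigenvalues therefore gives

$$\tau\,\big|\{j\mid\omega_j\le u\}\big|=\operatorname{tr}Y_u\le\sum_j\min\{1,\ uK^2/\omega_j\}.$$

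Multiply by $\beta u^{-\beta-1}$ and integrate, over $(0,1)$ on the left and over $(0,\infty)$ on the right. This yields

$$\tau\sum_j(\omega_j^{-\beta}-1)\le\frac{K^{2\beta}}{1-\beta}\sum_j\omega_j^{-\beta}.$$

Since $\beta\le1/2$, we have $1/(1-\beta)\le4^\beta$. By (9), the factor on the right is thus at most $3r/5$. It follows that $\sum_j\omega_j^{-\beta}\le13p$, and so

$$\operatorname{tr}Q^{-1}\le\sum_j\omega_j^{-1}\le\Big(\sum_j\omega_j^{-\beta}\Big)^{1/\beta}\le(13p)^{1/\beta}.\qquad□$$

### 4.2 A column selection theorem

We next replace each matrix $Q_j$ by $r$ matrices of rank one. The following fact is part of Darroch's rule for the mode [5]. We include a proof, which uses the extremal argument of Hoeffding [11].

**Lemma 6.** *If $Z$ is a finite sum of independent Bernoulli variables and $\mathbb EZ\le r^2/(r+1)$, then $\mathbb P(Z=r)\le\mathbb P(Z=r-1)$.*

*Proof.* Fix the number of trials and the mean. Among the success probabilities $(\pi_i)$ that maximize $\Delta:=\mathbb P(Z=r)-\mathbb P(Z=r-1)$, take those with the smallest $\sum_i\pi_i^2$.

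If two probabilities vary with their sum fixed, $\Delta$ is an affine function of their product. Suppose that two of them are different and lie in $(0,1)$. Their product can then be both increased and decreased, so this affine function is constant. Averaging the two probabilities contradicts our choice.

Hence $Z$ is an integer $s\ge0$ plus a binomial variable with parameters $m\ge0$ and $\pi\in(0,1)$. Put $k:=r-s$, and note that $k\ge1$ because $\mathbb EZ<r$. If $\Delta>0$, then $k\le m$ and $(m+1)\pi>k$. This gives the contradiction

$$\mathbb EZ=s+m\pi>r-\frac k{m+1}\ge r-\frac k{k+1}\ge\frac{r^2}{r+1}.\qquad□$$

For a polynomial $R(t)=\sum_kR_kt^k$, define

$$T(R):=\Big(1+\frac d{dt}\Big)^rR\,\Big|_{t=0}=\sum_{k=0}^r\frac{r!}{(r-k)!}R_k .$$

**Lemma 7.** *Let $R\ne0$ have nonnegative coefficients and only real roots. If $0<a\le1/50$ and $aR'(a)/R(a)\le\tau$, then*

$$T(tR)\ge aT(R)>0 .$$

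*Proof.* Let $-\rho_i\le0$ be the roots of $R$, and put $a':=a/(1-a)$. The numbers $R_k(a')^k/R(a')$ form the distribution of a sum of independent Bernoulli variables with success probabilities $a'/(a'+\rho_i)$. Its mean is at most

$$\frac{a'}a\sum_i\frac a{a+\rho_i}\le\frac{50}{49}\tau<\frac{2r}3\le\frac{r^2}{r+1}.$$

Thus $R_k>0$ for some $k<r$, which gives $T(R)>0$. Lemma 6 gives $a'R_r\le R_{r-1}$.

From $T(tR)=\sum_{k=0}^{r-1}\frac{r!}{(r-k-1)!}R_k$ we read off that

$$T(tR)\ge T(R)-r!R_r\qquad\text{and}\qquad T(tR)\ge r!R_{r-1}\ge a'r!R_r .$$

Therefore $T(R)\le(1+1/a')T(tR)=T(tR)/a$. □

A real polynomial is called *stable* if it has no zero at which all variables have positive imaginary part. We use three standard facts, see [2] and [13, Section 3]:

- The polynomial $\det(sI+\sum_jt_jQ_j)$ is stable if all $Q_j$ are positive semidefinite.
- Fixing a variable at a real value gives a stable polynomial or zero.
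- The operator $1+\partial_{t_j}$ preserves stability. This is equivalent to the same statement for $1-\partial_{t_j}$, by changing the signs of all variables.

**Theorem 2.** *Let $\xi_1,\dots,\xi_p$ be finitely supported random vectors in $\mathbb R^p$ such that $Q_j:=\mathbb E\,\xi_j\xi_j^\top$ satisfy (8), and let $r\ge2$. Then there are vectors $\xi_{j1},\dots,\xi_{jr}$ in the support of each $\xi_j$, not necessarily distinct, such that $X:=\sum_{j,i}\xi_{ji}\xi_{ji}^\top$ is nonsingular and*

$$\operatorname{tr}X^{-1}\le50\,(13p)^{1/\beta}.$$

*Proof.* Part a) expresses an expected determinant through a sequence of stable polynomials. Part b) shows that their logarithmic derivatives at a suitable point do not increase. Part c) extracts the vectors.

a) Let the $\xi_{ji}$ be mutually independent, with $\xi_{ji}$ distributed as $\xi_j$. Define

$$P_0(s,t_1,\dots,t_p):=\det\Big(sI+\sum_jt_jQ_j\Big),\qquad P_j:=(1+\partial_{t_j})^rP_{j-1}\big|_{t_j=0}.$$

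Each $P_j$ is stable or zero. Its coefficients are nonnegative, since those of $P_0$ are nonnegative by the Cauchy-Binet formula.

For every square matrix $Y$,

$$\mathbb E\det(Y+\xi_j\xi_j^\top)=\det Y+\operatorname{tr}(\operatorname{adj}(Y)Q_j)=(1+\partial_t)\det(Y+tQ_j)\big|_{t=0}.$$

Applying this identity to each of the $rp$ vectors, as in [13], we find

$$P_p(s)=\mathbb E\det(sI+X). \tag{10}$$

Take $\omega$ from Lemma 5 and put $a_k:=\omega_k/50$. Unless a variable is displayed, we evaluate all polynomials at $s=0$ and $t_k=a_k$. At this point $P_0>0$, and

$$a_k\frac{\partial_{t_k}P_0}{P_0}\le\tau,\qquad\frac{\partial_sP_0}{P_0}\le50(13p)^{1/\beta}. \tag{11}$$

b) We show by induction on $j=1,\dots,p$ that

$$P_j>0\qquad\text{and}\qquad\frac{\partial_uP_j}{P_j}\le\frac{\partial_uP_{j-1}}{P_{j-1}}\quad\text{for }u\in\{s,t_{j+1},\dots,t_p\}. \tag{12}$$

Fix $j$ and $u$. Let $f(t)$ and $g(t)$ be $P_{j-1}$ and $\partial_uP_{j-1}$ as functions of $t=t_j$ alone. By (11) and the induction hypothesis,

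$$f(a_j)>0,\qquad a_jf'(a_j)/f(a_j)\le\tau .$$

The polynomial $f$ is stable and hence has only real roots. Lemma 7 gives $P_j=T(f)>0$.

Let $\operatorname{Im}t>0$. Then $f(t)\neq0$. By stability, $P_{j-1}$ has no roots in the upper half-plane as a function of $u$, so its logarithmic derivative at the given real value of $u$ has nonpositive imaginary part. Thus the real rational function $g/f$ maps the upper half-plane into the closed lower half-plane. Such a function has a partial fraction expansion

$$\frac{g(t)}{f(t)}=c-c't+\sum_i\frac{b_i}{t+\rho_i},\qquad c',b_i\ge0,$$

where the $-\rho_i\le0$ are roots of $f$. Since $g/f\ge0$ for all $t>0$, we have $c'=0$.

Each polynomial $f_i(t):=f(t)/(t+\rho_i)$ has nonnegative coefficients and only real roots. Moreover, $a_jf_i'(a_j)/f_i(a_j)\le\tau$. Lemma 7 yields

$$T(f)=T(tf_i)+\rho_iT(f_i)\ge(a_j+\rho_i)T(f_i).$$

Consequently,

$$\frac{\partial_uP_j}{P_j}=\frac{T(g)}{T(f)}=c+\sum_ib_i\frac{T(f_i)}{T(f)}\le c+\sum_i\frac{b_i}{a_j+\rho_i}=\frac{g(a_j)}{f(a_j)} .$$

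This proves (12).

c) From (10)–(12) we obtain

$$\mathbb E\det X>0,\qquad\mathbb E\operatorname{tr}\operatorname{adj}X\le50(13p)^{1/\beta}\,\mathbb E\det X .$$

Every realization has $\det X\ge0$ and $\operatorname{tr}\operatorname{adj}X\ge0$. Hence some nonsingular realization satisfies $\operatorname{tr}\operatorname{adj}X\le50(13p)^{1/\beta}\det X$. This last averaging step is the one used in volume sampling [1]. □

### 4.3 The growth of the error bound constant

We return to the GNEP. The next theorem does not require quadratic objectives, affine constraints, or a potential.

**Theorem 3.** *For all $p\ge1$, $N\ge2$, and $\kappa\ge1$, the following estimates hold.*

*(a) $\ell_1(p,N,\kappa)\le44\kappa^2(N\kappa)^p$.*

*(b) If $2\le r<N$, then*

$$\ell_r(p,N,\kappa)\le320\,\kappa^3N\sqrt r\,(13p)^{\vartheta},\qquad\vartheta:=\max\left\{1,\ \frac{\log(2\kappa\sqrt N)}{\log(3r/5)}\right\}.$$

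*(c) $\ell_N(p,N,\kappa)\le44\kappa^3\sqrt N$.*

*Proof.* Fix $(A,M)$. Suppose that $V_\alpha V_\alpha^\top\succeq B^{-2}I$ for some $B\ge\sqrt N$. Then Lemma 2 gives $\ell(A,M,\alpha)\le44\kappa^3B$. It remains to find $\alpha$ and $B$.

(a) By Lemma 1 and the multilinearity of the determinant, the numbers $\det V_\alpha$ of the $N^p$ 1-assignments add up to one. One of them is at least $N^{-p}$. Since $\|V_\alpha\|\le\kappa$, we may take $B=N^p\kappa^{p-1}$.

(b) Let $\xi_j:=Nv_{j\nu}$, with $\nu$ uniformly distributed. Then $\mathbb E\xi_j=e_j$, and hence $Q_j\succeq e_je_j^\top$. Moreover, $\sum_jQ_j=NVV^\top$. Thus (8) holds with $K=\kappa\sqrt N$, and $1/\beta=2\vartheta$.

The vectors from Theorem 2 define an $r$-assignment $\alpha$ with $X\preceq rN^2V_\alpha V_\alpha^\top$. We may therefore take $B=N\sqrt{50r}\,(13p)^\vartheta$.

(c) Assign all players to every constraint. As in (b), $NVV^\top=\sum_jQ_j\succeq I$, so that $B=\sqrt N$ works. □

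Together with Theorem 1, this determines the order of growth.

**Corollary 1.** *Fix $N\ge2$ and $\kappa\ge(24N)^4$, and write $\ell_r(p):=\ell_r(p,N,\kappa)$. Then*

$$\frac14\log\kappa\le\liminf_{p\to\infty}\frac{\log\ell_1(p)}p\le\limsup_{p\to\infty}\frac{\log\ell_1(p)}p\le\frac54\log\kappa .$$

*For $2\le r<N$,*

$$\frac14\,\frac{\log\kappa}{\log r}\le\liminf_{p\to\infty}\frac{\log\ell_r(p)}{\log p}\le\limsup_{p\to\infty}\frac{\log\ell_r(p)}{\log p}\le5\,\frac{\log\kappa}{\log r}.$$

*Finally, $\ell_N(p)$ is bounded.*

*Proof.* The lower estimates follow from Theorem 1 and $\sqrt\kappa/(24r)\ge\kappa^{1/4}$. The upper estimates follow from Theorem 3, since $\max\{N,2\sqrt N\}\le\kappa^{1/4}$ and $3r/5\ge r^{1/4}$ for $r\ge2$. □

The bounds are closer if $M$ is symmetric and $AA^\top=I$, as in (6). In this case (4) gives $\|Md\|^2\le\kappa\,d^\top Md\le\kappa\|f\|^2$, and hence $\|V\|\le\sqrt\kappa$. The proof of Theorem 3 then yields the base $N\sqrt\kappa$ in (a), compared with $\sqrt\kappa/24$ in Theorem 1. In (b), the term $\kappa\sqrt N$ becomes $\sqrt{\kappa N}$. For this class of games, the ratio of the upper and lower exponents of $p$ tends to one if $r\to\infty$ and $\log\kappa/\log N\to\infty$.

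Theorem 3 does not claim that a given game has a solution supported on the selected assignment. It applies to every solution whose selected multipliers are at least one. In particular, if all multipliers of a solution satisfying Assumption 1 are at least one, the proof of Lemma 2 shows that all but two multipliers per constraint can be held fixed during the correction. For fixed $N$ and $\kappa$, this costs only a factor polynomial in $p$.

Our proof does not give a polynomial-time method for finding the assignment. The exact exponents in Corollary 1, and the growth of $\ell_1$ for small $\kappa$, remain open.
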